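\documentclass[11pt]{article}
\usepackage[letterpaper, total={6in, 8in}]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\sgn}{sgn}

\title{Decentralized Learning of Near-Equilibria in General-Sum Stochastic Games with Borel State Spaces}
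\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-agent reinforcement learning in discounted stochastic games with a standard Borel state space and finite action sets, where each agent sees only the state, its own actions and its own costs. Quantized Q-learning is known to give such agents near-optimal replies to their most recent environment. We propose an algorithm whose policies, for a suitable quantizer, almost surely stop changing and form an approximate Nash equilibrium of the original game on the recurrently visited part of the state space. This holds in every $N$-player general-sum game with bounded measurable costs, without continuity, ergodicity, symmetry or weak acyclicity. The learned policies are periodic in time. On compact spaces with kernels continuous in total variation, a variant learns stationary policies under an accessibility condition. Finally, we construct a compact, weakly continuous game that has no stationary approximate equilibrium even from one specified initial state.
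\end{abstract}

\section{Introduction}

In multi-agent reinforcement learning (MARL), several agents learn from experience while acting on a common system. The usual model is the stochastic game, in which a state variable and the agents' joint action determine the current costs and the law of the next state. A basic question is whether agents who cannot observe one another can learn to play an equilibrium.

The question is hard because each agent's environment moves as the others learn. Most positive answers concern finitely many states and special classes of games, such as zero-sum, potential, weakly acyclic or symmetric games. A continuous state space adds two difficulties. Quantizing the state biases the value estimates, and more data does not remove the bias. Moreover, stationary approximate equilibria may fail to exist.

Our starting point is the work of Altabaa, Yongacoglu and Y\"uksel \cite{AYY}. They assume bounded continuous costs, a weakly continuous kernel, positive Harris recurrence, and infinitely many visits to each quantization bin. Their main result \cite[Theorem 4.1]{AYY} states that, within a long exploration phase, each agent's Q-factors are with high probability close to those of a finite model, whose greedy policies are near-optimal replies when the quantizer is fine. The replies are to policies that the other agents may be abandoning at the same moment. The theorem therefore does not say that play converges, and their equilibrium results require further conditions on the game.

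In this paper we strengthen the conclusion from near-optimal replies to almost sure convergence to a near-equilibrium. We make two changes to the algorithm. First, an agent whose estimated regret exceeds its tolerance redraws at random both its mixed action \emph{and the tolerance}, which may be negative. This rule terminates in every game, even if the small estimation errors are chosen by an adversary. Second, the quantizer varies periodically with time, so that each partition can be chosen fine relative to the next one.

These gains have a price. The agents must share a clock and a quantizer, whereas \cite{AYY} allows different quantizers. As in \cite{AYY}, the required resolution depends on the game. The updates use random search, and we do not claim an efficient rate.

\subsection*{Contributions:}
\begin{itemize}
\item In Theorem~\ref{thm:main}, we prove that Algorithm~\ref{alg:main} almost surely settles, on all regular recurrent cells of the quantizer, at a near-equilibrium of the original game. The game needs only bounded measurable costs. Proposition~\ref{prop:quant} shows that every game has a quantizer whose cells are all regular, and describes what ordinary grids achieve under weak or setwise continuity.
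\item In Theorem~\ref{thm:stat}, we prove almost sure convergence to a stationary $\epsilon$-equilibrium under total variation continuity and accessibility. This covers all finite $N$-player stochastic games that are irreducible under uniformly random play.
\item In Theorem~\ref{thm:no}, we show that under the hypotheses of \cite{AYY} a stationary $\epsilon$-equilibrium need not exist, even from a single initial state. The dependence on time in Theorem~\ref{thm:main} therefore cannot be removed.
\end{itemize}

\subsection*{Organization}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:background} fixes the model. Section~\ref{sec:alg} presents the quantization and the algorithm. Section~\ref{sec:dyn} analyzes the policy updates, and Section~\ref{sec:conv} proves the convergence theorems. The counterexample is in Section~\ref{sec:no}.

\medskip
\noindent\textbf{Notation.} $\mathcal{P}(S)$ is the set of probability measures on $S$, and $\ind$ denotes an indicator. Joint quantities are bold, and the superscript $-i$ omits agent $i$. Functions of joint actions are extended to independent mixed actions by taking expectations.

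\section{Related Work}\label{sec:related}

Our update rule is a form of \emph{regret testing}, in which an agent keeps its strategy while its estimated regret is small and otherwise draws a new one. Foster and Young \cite{FY} introduced this rule for two-player repeated games, and Germano and Lugosi \cite{GL} extended it to generic $N$-player games. Babichenko \cite{Bab} gave completely uncoupled dynamics that converge almost surely to an $\epsilon$-equilibrium of a repeated game. These results have no state variable. Our negative tolerances play a part similar to the discontent mood in Young's trial and error learning \cite{Young}.

For finite stochastic games, independent learners have been analyzed in weakly acyclic \cite{AY}, zero-sum \cite{Sayin}, symmetric \cite{YAY} and near-potential \cite{Ete} games. We take exploration phases from \cite{AY}, and random search over a grid of mixed policies from \cite{FY,YAY}. Kiremitci, Donmez and Sayin \cite{KDS} treat general finite games, but their agents broadcast one-bit messages and a pure $\epsilon$-equilibrium is assumed to exist.

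The analysis in \cite{YAY} rests on \emph{$\epsilon$-satisficing paths}, along which only agents that are not $\epsilon$-best-replying may move. Such paths exist in general finite games when $\epsilon=0$ \cite{YAPY,Fu}. The case $\epsilon>0$, which learning requires, is left open in \cite{YAPY}. We borrow from these works the idea of enlarging the set of dissatisfied agents and moving that set to an equilibrium. Random tolerances let us do so without any path property.

For general state spaces, quantized Q-learning is due to Kara, Saldi and Y\"uksel \cite{KSY}. It was applied to games in \cite{AYY} and in \cite{KY}, where the existence of the relevant subjective equilibria is posed as an open question. Mavroforas and Roosta \cite{MR} study games with Gaussian transitions. They use a central learner that observes joint actions, and assume that the equilibria it selects stabilize. We know of no earlier convergence theorem for independent learners in general-sum games with general state spaces and no structural restriction.

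Approximate equilibria of a \emph{known} game were obtained by state aggregation by Whitt \cite{Whitt}, by Nowak \cite{Nowak} for kernels with densities, and by Saldi, Arslan and Y\"uksel \cite{SAY} under setwise continuity. Rieder \cite{Rieder} used backward induction for finite horizons. Our approximation estimates are of these standard kinds. Our counterexample builds on constructions of Levy \cite{Levy} and of Simon and Tomkowicz \cite{ST}, as explained in Section~\ref{sec:no}.

\section{Background on Stochastic Games}\label{sec:background}

There are $N$ agents and a standard Borel state space $\X$. Agent $i$ has a finite action set $\U^i$, a discount factor $\beta^i\in[0,1)$, and a bounded measurable cost $c^i:\X\times\bU\to\mathbb{R}$, where $\bU=\prod_i\U^i$. Except in Section~\ref{sec:no}, we rescale costs to lie in $[0,1]$. The state moves according to a stochastic kernel, $x_{t+1}\sim\T(\cdot|x_t,\bu_t)$. Learning takes place along one trajectory, on which each agent observes the states, its own actions and its own costs. We put
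\[
\beta=\max_i\beta^i,\qquad \Lambda=(1-\beta)^{-1},\qquad\text{so that}\quad 1+\beta\Lambda=\Lambda .
\]

A \emph{Markov policy} is a sequence of measurable maps $\pi^i_t:\X\to\mathcal{P}(\U^i)$. It is \emph{stationary} if it does not depend on $t$. Given a Markov joint policy $\bpi$, let
\[
J^i_t(\bpi;x)=\E^{\bpi}\Big[\sum_{s\ge t}(\beta^i)^{s-t}c^i(x_s,\bu_s)\,\Big|\,x_t=x\Big].
\]
Let $J^{*i}_t(\bpi;x)$ be the infimum of this cost over all history-dependent policies of agent $i$, with $\bpi^{-i}$ held fixed. For bounded measurable $f$, write
\[
L^if(x,\bu)=c^i(x,\bu)+\beta^i\int f(x')\,\T(dx'|x,\bu).
\]
Suppressing the argument $\bpi$, the dynamic programming equations are
\begin{equation}\label{eq:dp}
\begin{gathered}
J^i_t(x)=L^iJ^i_{t+1}(x,\bpi_t(x)),\qquad J^{*i}_t(x)=\min_{a\in\U^i}Q^{*i}_t(x,a),\\
\text{where}\quad Q^{*i}_t(x,a):=L^iJ^{*i}_{t+1}(x,a,\bpi^{-i}_t(x)).
\end{gathered}
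\end{equation}

\begin{defn}
The equilibrium gap of $\bpi$ at time $t$ and state $x$ is
\[
\Gap_t(\bpi;x)=\max_i\big[J^i_t(\bpi;x)-J^{*i}_t(\bpi;x)\big].
\]
We call $\bpi$ an $\epsilon$-equilibrium from $x$ if $\Gap_0(\bpi;x)\le\epsilon$.
\end{defn}

\section{Decentralized Q-Learning with Random Tolerances}\label{sec:alg}

The algorithm has a maximal tolerance $\delta\in(0,1]$ and an integer grid size $m$. Throughout the paper,
\begin{equation}\label{eq:par}
\zeta=\frac{\delta}{3(N+1)},\qquad \eta=\frac{\zeta}{8\Lambda^2},\qquad m\ge\frac1\eta\sum_j|\U^j| .
\end{equation}

\subsection{Quantization of States and Mixed Actions}

Let $\Delta^i$ be the set of mixed actions of agent $i$ whose entries are \emph{positive} multiples of $1/m$. For each $p\in\mathcal{P}(\U^i)$ there is $p'\in\Delta^i$ with $p'\ge(1-|\U^i|/m)p$. Indeed, give action $a$ the mass $(1+\lfloor(m-|\U^i|)p(a)\rfloor)/m$ and assign the remainder to any action. If some or all agents round in this way, the new law of the joint action is at least $1-\eta$ times the old one. Hence
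\begin{equation}\label{eq:round}
\text{rounding changes the mean of any $g:\bU\to[0,C]$ by at most $C\eta$.}
\end{equation}

A \emph{quantizer of period $H$} is a list $\B_0,\dots,\B_{H-1}$ of finite partitions of $\X$ into nonempty Borel sets. A \emph{cell} is a pair $y=(h,B)$ with $B\in\B_h$, and $h$ is its \emph{stage}. The cell $y_t$ visited at time $t$ is the one with $h=t\bmod H$ and $x_t\in B$.

\begin{defn}\label{def:reg}
Regular cells are defined by backward recursion on $h$. The cell $(h,B)$ is regular if, for all $x,x'\in B$, all $\bu$ and all $i$,
\begin{enumerate}
\item[(R1)] $|c^i(x,\bu)-c^i(x',\bu)|\le\eta$,
\item[(R2)] $\sum_{B'\in\B_{h+1}}|\T(B'|x,\bu)-\T(B'|x',\bu)|\le\eta$,
\item[(R3)] $\T(G_{h+1}|x,\bu)\ge1-\eta$.
\end{enumerate}
Here $G_h$ is the union of the sets $B$ with $(h,B)$ regular. For $h=H-1$, only (R1) is required.
\end{defn}

Let $P(\cdot|x)=|\bU|^{-1}\sum_{\bu}\T(\cdot|x,\bu)$ be the kernel under uniformly random play. When continuity is discussed, $\X$ is a Borel subset of a complete separable metric space. A \emph{grid sequence} is a sequence $(\mathcal{Q}_n)$ of finite Borel partitions such that, for each compact $K$, the largest diameter of a set of $\mathcal{Q}_n$ meeting $K$ tends to zero. A statement holds \emph{for fine grids} if it holds for $\B_h=\mathcal{Q}_{n_h}$ whenever each $n_h$ is large enough given $n_{h+1},\dots,n_{H-1}$.

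\begin{prop}\label{prop:quant}
Fix $H\ge1$.
\begin{enumerate}
\item[(a)] Every game has a quantizer of period $H$ whose cells are all regular.
\item[(b)] Suppose the costs are continuous and $\T(B|\cdot,\bu)$ is continuous for all Borel $B$ and all $\bu$. If $K$ is compact, then $K\subset G_0$ for fine grids.
\item[(c)] Suppose the costs are continuous and $\T$ is weakly continuous. Let $\nu\in\mathcal{P}(\X)$ and $\alpha>0$. If the sets of each $\mathcal{Q}_n$ have $\nu P^h$-null boundaries for $1\le h<H$, then $\nu(G_0)\ge1-\alpha$ for fine grids.
\end{enumerate}
\end{prop}

\begin{proof}
In each part we work backward in $h$. Once $\B_{h+1}$ is fixed, let $\mathcal{C}_h$ be the finite family of functions $c^i(\cdot,\bu)$ and $\T(B'|\cdot,\bu)$, $B'\in\B_{h+1}$. For $h=H-1$, omit everything that refers to the next stage.

(a) Let $\B_h$ be any finite Borel partition on whose sets each function in $\mathcal{C}_h$ oscillates by at most $\eta/|\B_{h+1}|$, or by at most $\eta$ if $h=H-1$. Such a partition exists because the functions are bounded and measurable. Then (R1) and (R2) hold, and (R3) holds since $G_{h+1}=\X$.

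(b) Put $K_0=K$. Given a compact $K_h$, there is a compact $K_{h+1}$ with $\T(K_{h+1}|x,\bu)>1-\eta/2$ for all $x\in K_h$ and all $\bu$. To find it, choose such a compact set for each $x$ by inner regularity, note that it serves a neighborhood of $x$, and take the union over a finite subcover. Now suppose $K_{h+1}\subset G_{h+1}$. The functions in $\mathcal{C}_h$ are continuous, so every set of small enough diameter that meets $K_h$ satisfies (R1)--(R3). Thus $K_h\subset G_h$ for large $n_h$.

(c) Put $\mu_h=\nu P^h$, $\alpha_0=\alpha$ and $\alpha_{h+1}=\eta\alpha_h/(4|\bU|)$. Suppose $\mu_{h+1}(G_{h+1}^c)\le\alpha_{h+1}$. By Markov's inequality,
\[
\mu_h\Big\{x:\max_{\bu}\T(G^c_{h+1}|x,\bu)>\eta/2\Big\}\le\frac{2|\bU|}{\eta}\,\mu_{h+1}(G_{h+1}^c)\le\frac{\alpha_h}{2}.
\]
For $\mu_h$-almost every $x$ we have $\T(\partial B'|x,\bu)=0$ for all $B'\in\B_{h+1}$ and all $\bu$. By the portmanteau theorem, every function in $\mathcal{C}_h$ is continuous at such an $x$. If $x$ also lies outside the displayed set, then the set of $\mathcal{Q}_n$ containing $x$ satisfies (R1)--(R3) for all large $n$. Fatou's lemma gives $\limsup_{n_h\to\infty}\mu_h(G_h^c)\le\alpha_h/2$, so $\mu_h(G_h^c)\le\alpha_h$ for large $n_h$.
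\end{proof}

For $\X\subset\mathbb{R}^d$, the boundary condition in (c) can be met without knowing the game. Divide $v+[-n,n)^d$ into cubes of side $2^{-n}$ and add one set for the remainder. Each coordinate marginal of $\nu P^h$ has at most countably many atoms, so the condition holds for Lebesgue-almost every shift $v$.

\subsection{The Algorithm}

For each cell $y$, agent $i$ stores a mixed action $p^i(y)$, a tolerance $\theta^i(y)$ and a value estimate $V^i(y)$. Every cell has its own exploration phases: phase $k$ of $y$ consists of $k$ successive visits to $y$. The state and the quantizer are common, so the agents agree on these phases without communicating. All random draws are private and independent.

\begin{algorithm}[ht]
\caption{Decentralized Q-Learning with Random Tolerances (agent $i$)}\label{alg:main}
\begin{algorithmic}
\State \textbf{Parameters:} $\delta$, $m$, and a quantizer of period $H$
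\State \textbf{Initialize}, for each cell $y$: any $p^i(y)\in\Delta^i$ and $\theta^i(y)\in[-\delta,\delta]$;
\State \qquad $k(y)=1$, \ $V^i(y)=0$, \ $Q^i(y,\cdot)=0$, \ $n^i(y,\cdot)=0$
\For{$t=0,1,2,\dots$}
\State Let $y=y_t$ have stage $h$. Play $u^i_t\sim p^i(y)$ and observe $c^i(x_t,\bu_t)$ and $x_{t+1}$
\State $z^i_t\gets c^i(x_t,\bu_t)+\beta^i\,V^i(y_{t+1})\,\ind\{h<H-1\}$
\State $n^i(y,u^i_t)\gets n^i(y,u^i_t)+1$
\State $Q^i(y,u^i_t)\gets Q^i(y,u^i_t)+\big(z^i_t-Q^i(y,u^i_t)\big)/n^i(y,u^i_t)$
\If{$\sum_a n^i(y,a)=k(y)$} \Comment{a phase of $y$ ends}
\State $V^i(y)\gets\sum_a p^i(y)(a)\,Q^i(y,a)$
\State $\hat r^i\gets V^i(y)-\min_aQ^i(y,a)$
\If{$\hat r^i>\theta^i(y)$}
\State Redraw $(p^i(y),\theta^i(y))$ uniformly from $\Delta^i\times[-\delta,\delta]$
\EndIf
\State $k(y)\gets k(y)+1$, and reset $Q^i(y,\cdot)$ and $n^i(y,\cdot)$ to $0$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

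By induction, $z^i_t$, $Q^i$ and $V^i$ stay in $[0,\Lambda]$. Also $\hat r^i\ge0$, so a negative tolerance forces a new draw at the end of the next phase. The mixed actions stored at time $t$ define an $H$-periodic Markov joint policy, which we denote by $\bpi^{(t)}$. Let $\Hist_t$ be the $\sigma$-field of everything that happens before the actions at time $t$ are drawn.

\begin{lemma}\label{lem:sample}
Fix a cell $y$, an agent $i$ and an action $a$. Let $z_t\in[0,\Lambda]$ be $\Hist_{t+1}$-measurable, and put $\bar z_t=\E[z_t|\Hist_t,u^i_t=a]$. Almost surely, if $y$ is visited infinitely often, then $a$ is played in all but finitely many phases of $y$, and the average of $z_t-\bar z_t$ over the visits in phase $k$ with $u^i_t=a$ tends to $0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
The $k$ visits of phase $k$ occur at stopping times. Along these times,
\[
\ind\{u^i_t=a\}(z_t-\bar z_t)/\Lambda\qquad\text{and}\qquad\ind\{u^i_t=a\}-\Prob[u^i_t=a|\Hist_t]
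\]
are martingale differences bounded by $1$, where a visit that never occurs contributes $0$. By the Azuma--Hoeffding inequality, each of the two sums exceeds $k^{2/3}$ in absolute value with probability at most $2\exp(-k^{1/3}/2)$, which is summable. So, almost surely, in all late phases $a$ is played at least $k/m-k^{2/3}$ times, and the average has absolute value at most $\Lambda k^{2/3}/(k/m-k^{2/3})$.
\end{proof}

Call a cell \emph{recurrent} if the trajectory visits it infinitely often. This is a random property. Call a set $B$ \emph{$H$-accessible} if $\inf_x\sum_{j=1}^{\ell}P^{jH}(B|x)>0$ for some $\ell$.

\begin{lemma}\label{lem:access}
If $B\in\B_h$ is $H$-accessible, then $(h,B)$ is almost surely recurrent.
\end{lemma}

\begin{proof}
Each joint action always has probability at least $m^{-N}$, so $\Prob[x_{t+n}\in B|\Hist_t]\ge m^{-Nn}P^n(B|x_t)$. At times $t\equiv h \pmod H$, the conditional probability of visiting $(h,B)$ in the next $\ell H$ steps is therefore bounded away from zero. Apply the conditional Borel--Cantelli lemma.
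\end{proof}

If $\X$ is compact and $\T$ is weakly continuous, then $B$ is $H$-accessible as soon as its interior can be reached from every state by the chain with kernel $P^H$. This follows from lower semicontinuity and compactness.

\section{Policy-Updating Dynamics under Persistent Errors}\label{sec:dyn}

The regret estimates of Algorithm~\ref{alg:main} need not converge, because the position of the state within a cell may drift forever. An agent whose regret is close to its tolerance can pass the test for a long time and then fail it. In this section we show that the updates terminate regardless.

Consider the following abstract process, adapted to a filtration $(\mathcal{F}_k)$. In phase $k$, agent $i$ holds an element $p^i_k$ of a finite set $\Pi^i$ and a tolerance $\theta^i_k\in[-\delta,\delta]$, and it receives a number $\hat r^i_k\ge0$. The agents in
\[
D_k=\{i:\hat r^i_k>\theta^i_k\}
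\]
\emph{fail}. Given $\mathcal{F}_k$, they draw their next pairs independently and uniformly from $\Pi^i\times[-\delta,\delta]$. The other agents keep their pairs. Phase $k$ is a \emph{revision} if $D_k\neq\emptyset$.

Fix deterministic functions $r^i:\prod_j\Pi^j\to[0,\infty)$. Call $(r^i)$ \emph{solvable} if, for every profile $\bp$ and every nonempty set $D$ of agents, there is a profile $\bp'$ that agrees with $\bp$ outside $D$ and has $r^i(\bp')\le\zeta$ for all $i\in D$. Call phase $k$ \emph{accurate} if $|\hat r^i_k-r^i(\bp_k)|\le\zeta$ for all $i$. Nothing else is assumed about the errors.

\begin{prop}\label{prop:dyn}
Let $(r^i)$ be solvable. Put $M=2N^2$ and $w=\prod_i\big(6(N+1)|\Pi^i|\big)^{-1}$. For all $n$ and $j$,
\[
\Prob\big[\text{all phases $k\ge n$ are accurate, and more than $jM$ are revisions}\big]\le(1-w^M)^j,
\]
where revisions are counted from phase $n$. Consequently, almost surely on the event that all but finitely many phases are accurate, $\bp_k$ is eventually constant and its limit satisfies $r^i\le\delta+\zeta$ for all $i$.
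\end{prop}

\begin{proof}
We describe a script that can be started at any revision. At each revision it prescribes to each failing agent an element of $\Pi^i$ and an interval of tolerances. There are three moves.
\begin{itemize}
\item \emph{Search.} The failing agents move to a profile $\bp'$ given by solvability for $(\bp_k,D_k)$, and take tolerances in $[-\zeta,0)$.
\item \emph{Settle.} They keep $p^i_k$ and take tolerances in $[2\zeta,3\zeta]$.
\item \emph{Raise.} They keep $p^i_k$ and take tolerances in $[\theta^i_k+2\zeta,\theta^i_k+3\zeta]$.
\end{itemize}
The script runs in rounds, each of which opens with a search. After a search in phase $k$, the negative tolerances ensure $D_{k+1}\supseteq D_k$. If the inclusion is strict, the script searches again. Otherwise it settles. At each later revision, it raises if all failing agents have tolerance at most $\delta-3\zeta$, and otherwise it opens a new round.

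All prescribed intervals have length $\zeta$ and lie in $[-\delta,\delta]$. Since $\zeta/(2\delta)=1/(6(N+1))$, the draws at any one revision follow the script with conditional probability at least $w$.

We claim that, as long as the phases are accurate and the draws follow the script, an $(M+1)$-th revision cannot occur.

First we bound the length of a round. It contains at most $N$ searches, since the failing set grows strictly from one search to the next. Let $\bp$ be the profile at the settle move. It is unchanged until the next round opens. An agent that settles has $r^i(\bp)\le\zeta$ and a tolerance of at least $2\zeta$, so it cannot fail at $\bp$ again. Any other agent passed its test in the phase of the settle move, so $r^i(\bp)\le\theta^i+\zeta$. After one raise its tolerance is at least $r^i(\bp)+\zeta$, and it cannot fail at $\bp$ again either. Thus each agent is raised at most once per round, and a round has at most $N+1+(N-1)=2N$ revisions.

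Next we bound the number of rounds. Call an agent a \emph{veteran} once it has taken part in a search. An agent that searches in a round also settles in that round, with a tolerance of at most $3\zeta$. In each later round it either settles again or gains at most $3\zeta$. At the end of round $s\le N$, every veteran therefore has tolerance at most $3\zeta s\le3\zeta N=\delta-3\zeta$. So round $s+1$ can open only if a non-veteran fails, and that agent then becomes a veteran. Each round, including the first, thus creates a veteran, and round $N+1$ cannot open. This proves the claim.

Let $\tau_j$ be the $(jM+1)$-th revision from phase $n$ on. Let $E_j$ be the event that $\tau_j<\infty$ and phases $n,\dots,\tau_j$ are accurate. On $E_j$, start the script at $\tau_j$. With conditional probability at least $w^M$ given $\mathcal{F}_{\tau_j}$, the draws follow it at each of its first $M$ revisions that occur. By the claim, $E_{j+1}$ then fails. Hence $\Prob[E_j]\le(1-w^M)^j$, which gives the stated bound.

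Finally, let $j\to\infty$ and take a union over $n$. Almost surely, if all late phases are accurate, there are finitely many revisions. In an accurate phase after the last one, $r^i(\bp_k)\le\hat r^i_k+\zeta\le\delta+\zeta$.
\end{proof}

The two parts of the tolerance range have different uses. Negative tolerances keep a group of agents searching while others join it, which removes the need for weak acyclicity or symmetry. The spread of positive tolerances lets an agent leave the zone in which its test is unreliable without changing its policy.

\section{Convergence to Equilibrium}\label{sec:conv}

\subsection{General Games}

We can now prove the main result. Put $\epsilon_h=2\Lambda\delta+\Lambda\beta^{H-h}$.

\begin{theorem}\label{thm:main}
Take any game as in Section~\ref{sec:background}, any initial state and any quantizer of period $H$. Let all agents use Algorithm~\ref{alg:main} with parameters satisfying \eqref{eq:par}. Almost surely, there is a finite time after which the following hold for every regular recurrent cell $y=(h,B)$.
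\begin{enumerate}
\item[(i)] No agent changes its mixed action at $y$.
\item[(ii)] Whenever a phase of $y$ ends, say at time $t$, the learned Q-factors satisfy
\[
\sup_{x\in B}\big|Q^i(y,a)-Q^{*i}_h(\bpi^{(t)};x,a)\big|\le\epsilon_h\qquad\text{for all $i$ and $a$.}
\]
\item[(iii)] At every time $t$, $\ \sup_{x\in B}\Gap_h(\bpi^{(t)};x)\le\epsilon_h$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\A$ be the random set of regular recurrent cells, and let $A_h$ be the union of the sets $B$ with $(h,B)\in\A$. Fix a point $x_y\in B$ for each cell $y=(h,B)$.

\emph{Step 1: transitions rarely leave $\A$.} We show that, almost surely,
\begin{equation}\label{eq:leak}
\T(A_{h+1}^c|x,\bu)\le2\eta\qquad\text{for all }(h,B)\in\A,\ h<H-1,\ x\in B,\ \bu\in\bU .
\end{equation}
By the conditional Borel--Cantelli lemma, almost surely $\sum_t\Prob[y_{t+1}=y'|\Hist_t]<\infty$ for each non-recurrent cell $y'$. Let $C$ be the union of the sets of the non-recurrent cells of stage $h+1$. Each joint action has probability at least $m^{-N}$, so $\T(C|x_t,\bu)\to0$ along the visits to $(h,B)$. By (R2), $\T(C|x,\bu)\le\eta$ for all $x\in B$. Together with (R3), this gives \eqref{eq:leak}.

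\emph{Step 2: the cells of $\A$ settle.} We use backward induction on $h$. Along the way we define functions $W^i_h:\X\to[0,\Lambda]$, constant on the sets of $\B_h$, starting from $W^i_H=0$. Given $W^i_{h+1}$ and $y=(h,B)\in\A$, define a one-shot game and its regrets by
\[
g^i_y(\bu)=L^iW^i_{h+1}(x_y,\bu)\in[0,\Lambda],\qquad r^i_y(\bp)=g^i_y(\bp)-\min_ag^i_y(a,\bp^{-i}).
\]
By (R1) and (R2),
\begin{equation}\label{eq:osc}
|L^iW^i_{h+1}(x,\bu)-g^i_y(\bu)|\le\eta+\beta\Lambda\eta=\Lambda\eta\qquad(x\in B).
\end{equation}
The induction statement for stage $h$ has two parts, each holding almost surely for all $y\in\A$ of that stage. First, at the end of every late phase of $y$,
\begin{equation}\label{eq:acc}
|Q^i(y,a)-g^i_y(a,\bp^{-i}(y))|\le\zeta/2\qquad\text{for all }i,a,
\end{equation}
where $\bp(y)$ is the profile used in that phase. Second, $\bp(y)$ is eventually equal to some $\bp_\infty(y)$ with
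\begin{equation}\label{eq:reg}
r^i_y(\bp_\infty(y))\le\delta+\zeta\qquad\text{for all }i.
\end{equation}
We then set $W^i_h=g^i_y(\bp_\infty(y))$ on $B$ for $y=(h,B)\in\A$, and $W^i_h=0$ off $A_h$.

Suppose $h<H-1$ and the statement holds at all later stages. Then eventually $V^i$ is within $\zeta/2$ of $W^i_{h+1}$ on the cells of $\A$ of stage $h+1$. On the other cells of that stage they differ by at most $\Lambda$. By \eqref{eq:leak} and \eqref{eq:osc}, at all late visits to $y$,
\[
\big|\E[z^i_t|\Hist_t,\bu_t=\bu]-g^i_y(\bu)\big|\le\Lambda\eta+\beta(\zeta/2+2\Lambda\eta)\le3\Lambda\eta+\beta\zeta/2 .
\]
For $h=H-1$ the same bound follows from (R1) alone. Given $\Hist_t$ and $u^i_t=a$, the other agents' actions have law $\bp^{-i}(y)$, which is fixed within a phase. At the end of a phase, $Q^i(y,a)$ is the average of the $z^i_t$ over the visits with $u^i_t=a$. By Lemma~\ref{lem:sample}, its sampling error is eventually at most $\Lambda\eta$. Since $4\Lambda\eta=(1-\beta)\zeta/2$, we obtain \eqref{eq:acc}.

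By \eqref{eq:acc}, all late phases of $y$ are accurate for $(r^i_y)$. These functions are solvable on $\prod_j\Delta^j$. Indeed, with the agents outside $D$ held fixed, the agents in $D$ have a mixed equilibrium by Nash's theorem. By \eqref{eq:round}, rounding it leaves each of them a regret of at most $2\Lambda\eta\le\zeta$.

The game $g_y$ is random. However, it is determined by $\A$ and the limits $\bp_\infty$ at later stages, so it belongs to a deterministic finite set of games with costs in $[0,\Lambda]$. We apply Proposition~\ref{prop:dyn} to the phases of $y$ once for each game in this set, and discard the finitely many null events. Here $\mathcal{F}_k$ is the history up to the end of phase $k$, before the new draws. If only finitely many phases end, we continue the abstract process with $\hat r^i_k=0$, which has no effect when $y$ is recurrent. This proves \eqref{eq:reg}, completes the induction, and gives (i).

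\emph{Step 3: comparison with the original game.} Let $\bpi$ be any $H$-periodic Markov joint policy that agrees with $\bp_\infty$ on $\A$. All late $\bpi^{(t)}$ are of this kind. Fix $i$, and for $h<H$ put
\[
e_h=\sup_{A_h}|J^i_h-W^i_h|,\qquad e^*_h=\sup_{A_h}\,(W^i_h-J^{*i}_h)^+,
\]
where an empty supremum is $0$. Put $e_H=\Lambda$ and $e^*_H=0$. Let $y=(h,B)\in\A$ and $x\in B$, and write $\bp=\bp_\infty(y)$.

By \eqref{eq:leak} and \eqref{eq:osc}, $|L^iJ^i_{h+1}(x,\bu)-g^i_y(\bu)|\le3\Lambda\eta+\beta e_{h+1}$. Averaging over $\bp$ and using \eqref{eq:dp} gives $e_h\le3\Lambda\eta+\beta e_{h+1}$. By induction,
\begin{equation}\label{eq:upper}
\max\big\{e_h,\ |L^iJ^i_{h+1}(x,\bu)-g^i_y(\bu)|\big\}\le3\Lambda^2\eta+\Lambda\beta^{H-h}.
\end{equation}

Costs are nonnegative and $W^i_{h+1}$ vanishes outside the cells of $\A$, so $J^{*i}_{h+1}\ge W^i_{h+1}-e^*_{h+1}$ on all of $\X$. With \eqref{eq:osc}, this gives
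\begin{equation}\label{eq:lower}
Q^{*i}_h(x,a)\ge g^i_y(a,\bp^{-i})-\Lambda\eta-\beta e^*_{h+1}.
\end{equation}
Minimizing over $a$ and using \eqref{eq:reg}, we get $e^*_h\le\delta+\zeta+\Lambda\eta+\beta e^*_{h+1}$. Hence $e^*_h\le\Lambda(\delta+\zeta+\Lambda\eta)$ for all $h$. Since $\Lambda^2\eta=\zeta/8$ and $\zeta\le\delta/6$,
\[
J^i_h(x)-J^{*i}_h(x)\le e_h+e^*_h\le\Lambda\delta+\Lambda\zeta+\zeta/2+\Lambda\beta^{H-h}\le\epsilon_h .
\]
This is (iii). Finally, \eqref{eq:lower}, \eqref{eq:upper} and $J^{*i}_{h+1}\le J^i_{h+1}$ give
\[
-\Lambda(\delta+\zeta+\Lambda\eta)\le Q^{*i}_h(x,a)-g^i_y(a,\bp^{-i})\le3\Lambda^2\eta+\Lambda\beta^{H-h}.
\]
Combining this with \eqref{eq:acc} proves (ii).
\end{proof}

Part (ii) is the counterpart of \cite[Theorem 4.1]{AYY}. It holds almost surely in all late phases at once, and it refers to the optimal Q-function of the original game. Parts (i) and (iii) add that the agents' policies are near-optimal against one another, and remain so.

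\begin{cor}\label{cor:main}
Let $\epsilon\in(0,1)$ and $\delta=\epsilon/(4\Lambda)$. Choose an integer $H_0\ge1$ with $\Lambda\beta^{H_0}\le\epsilon/2$, and a period $H\ge H_0/\epsilon$.
\begin{enumerate}
\item[(a)] In any game, take a quantizer whose cells are all regular. Almost surely, $\bpi^{(t)}$ is eventually equal to a fixed policy $\bpi^\infty$, and $\Gap_t(\bpi^\infty;x_t)\le\epsilon$ for all $t$ outside a set of upper density at most $\epsilon$.
\item[(b)] Take any quantizer for which the sets of the regular cells of stage $0$ are $H$-accessible. Almost surely, for all large $t$, $\bpi^{(t)}$ is an $\epsilon$-equilibrium from every $x\in G_0$.
\end{enumerate}
\end{cor}

\begin{proof}
We have $\epsilon_h\le\epsilon$ for $h\le H-H_0$, which excludes at most a fraction $\epsilon$ of the stages. Non-recurrent cells are visited and updated finitely often. So (a) follows from Theorem~\ref{thm:main} and the periodicity of $\bpi^\infty$. Part (b) follows from the theorem and Lemma~\ref{lem:access}.
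\end{proof}

By Proposition~\ref{prop:quant}, the quantizer in (a) always exists, although it may have to be adapted to the game. With ordinary fine grids, $G_0$ contains any given compact set under setwise continuity. Under the continuity assumptions of \cite{AYY}, it carries all but an arbitrarily small part of any given initial distribution. In particular, it can be made to contain any given initial state. Accessibility takes the place of the two recurrence assumptions of \cite{AYY}, though we do not claim that they imply it.

\begin{remark}
Some agreement between the quantizers is needed. Let the states be i.i.d.\ uniform on $[0,1]$, with binary actions, $c^1=0$ and $c^2=\ind\{u^1\ne u^2\}$. Suppose agent 1 alternates its action over $2n$ equal bins, while agent 2 uses $n$ equal bins. Each agent sees zero regret on its own bins. Yet agent 2 pays $1/2$ per stage on average and could pay $0$, however large $n$ is.
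\end{remark}

\subsection{Games in which Stationary Policies Suffice}

Call a finite Borel partition $\B$ \emph{uniform} if each of its sets satisfies (R1) and (R2) with $\B$ in place of $\B_{h+1}$. Suppose $\X$ is compact, the costs are continuous, and $\T$ is continuous in total variation. Then, by uniform continuity, every partition of small enough diameter is uniform. If $\X$ is finite, the partition into points is uniform.

\begin{algorithm}[ht]
\caption{Stationary Variant (agent $i$)}\label{alg:stat}
\begin{algorithmic}
\State \textbf{Initialize} any $p^i\in\Pi^i:=(\Delta^i)^{\B}$ and $\theta^i\in[-\delta,\delta]$
\For{$k=1,2,\dots$}
\State Follow $p^i$ until every $B\in\B$ has been visited $k$ times in this phase
\State For each $B$ and $a$, take those of the first $k$ visits to $B$ at which $a$ was played
\State Record their mean cost and the empirical law of the next set (arbitrary if none)
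\State Let $\hat Q^i$ be the optimal Q-function of this finite MDP, with discount factor $\beta^i$
\State $\hat r^i\gets\max_B\big[\sum_ap^i(B)(a)\,\hat Q^i(B,a)-\min_a\hat Q^i(B,a)\big]$
\State If $\hat r^i>\theta^i$, redraw $(p^i,\theta^i)$ uniformly from $\Pi^i\times[-\delta,\delta]$
\EndFor
\end{algorithmic}
\end{algorithm}

We use Fink's theorem \cite{Fink}: a discounted stochastic game with finitely many agents, states and actions, and possibly different discount factors, has a stationary joint policy that is an equilibrium from every state.

\begin{theorem}\label{thm:stat}
Let $\B$ be a uniform partition whose sets are $1$-accessible. Let all agents use Algorithm~\ref{alg:stat} with parameters satisfying \eqref{eq:par}. Almost surely, the joint policy changes only finitely often, and its limit is a stationary $2\Lambda\delta$-equilibrium from every $x\in\X$.
\end{theorem}

\begin{proof}
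The proofs of Lemmas~\ref{lem:sample} and~\ref{lem:access} apply unchanged, with $H=1$ and with the first $k$ visits to each set in phase $k$. In particular, every phase ends.

We need a standard perturbation bound. Consider two finite Markov decision processes (MDPs) with discount factor $\beta^i$ and costs in $[0,1]$. Suppose their costs differ by at most $2\eta$ and their transition laws by at most $2\eta$ in $\ell^1$. The Bellman equations for their optimal Q-functions give $\|Q-Q'\|_\infty\le2\eta+2\beta\Lambda\eta+\beta\|Q-Q'\|_\infty$, so
\begin{equation}\label{eq:pert}
\|Q-Q'\|_\infty\le2\Lambda^2\eta=\zeta/4 .
\end{equation}

Fix $x_B\in B$ for each $B\in\B$, and consider the finite game with costs $c^i(x_B,\bu)$ and transitions $\T(B'|x_B,\bu)$. Let $Q^i_{\bp}$ be agent $i$'s optimal Q-function against $\bp^{-i}$ in this game. Define $r^i(\bp)$ by the formula for $\hat r^i$, with $Q^i_{\bp}$ in place of $\hat Q^i$. By uniformity and Lemma~\ref{lem:sample}, in all late phases the empirical MDP is within $2\eta$ of the one that defines $Q^i_{\bp}$. By \eqref{eq:pert}, these phases are accurate.

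To check solvability, fix the policies outside a set $D$ and apply Fink's theorem to the agents in $D$. A stationary policy that is optimal from every state uses only minimizers of the optimal Q-function, so $r^i=0$ for $i\in D$. Now round their mixed actions. By \eqref{eq:round} and \eqref{eq:pert}, each $Q^i_{\bp}$ changes by at most $\zeta/4$. Hence $r^i\le\zeta/2+\Lambda\eta\le\zeta$ for $i\in D$.

By Proposition~\ref{prop:dyn}, the joint policy is eventually equal to some $\bp$ with $r^i(\bp)\le\delta+\zeta$ for all $i$. Put $W(x)=\min_aQ^i_{\bp}(B,a)$ for $x\in B$. By uniformity,
\[
|L^iW(x,a,\bp^{-i}(B))-Q^i_{\bp}(B,a)|\le\Lambda\eta\qquad(x\in B).
\]
Thus $\min_aL^iW(x,a,\bp^{-i}(B))\ge W(x)-\Lambda\eta$ and $L^iW(x,\bp(B))\le W(x)+\delta+\zeta+\Lambda\eta$. Iterating the two monotone contractions in \eqref{eq:dp} gives
\[
J^{*i}_0\ge W-\Lambda^2\eta,\qquad J^i_0\le W+\Lambda(\delta+\zeta+\Lambda\eta).
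\]
The gap is therefore at most $\Lambda\delta+\Lambda\zeta+\zeta/4\le2\Lambda\delta$.
\end{proof}

For finite state spaces, the corresponding guarantee in \cite{YAY} holds with high probability and for symmetric games. Theorem~\ref{thm:stat} holds almost surely and needs no symmetry.

\section{A Game with No Stationary Near-Equilibrium}\label{sec:no}

Corollary~\ref{cor:main} uses time-dependent policies and allows a small fraction of exceptional times. We now show that neither feature can be avoided with Markov policies, even under the hypotheses of \cite{AYY}.

Levy's first example \cite{Levy} has no stationary policy that is an approximate equilibrium from all initial states simultaneously. Since some of our guarantees concern a given initial distribution, we need nonexistence from a single state. We follow Levy in using a game of perfect information on a shift space, in which each mover reacts to the next. We follow Simon and Tomkowicz \cite{ST}, who study Bayesian games, in using a free semigroup of shifts. The contradiction comes from the well-known noise sensitivity of recursive majority; see \cite{BKS}.

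\begin{theorem}\label{thm:no}
There is a two-agent game with two actions per agent, a compact state space $\X\subset\mathbb{R}$, continuous costs, a weakly continuous kernel and a state $*$, with the following properties.
\begin{enumerate}
\item[(a)] Under each stationary joint policy whose action probabilities are bounded away from zero, the state is positive Harris recurrent and visits each nonempty open subset of $\X$ infinitely often.
\item[(b)] Every Markov joint policy $\bpi$ has $\sup_t\Gap_t(\bpi;*)>\epsilon_*:=10^{-14}$. In particular, no stationary joint policy is an $\epsilon_*$-equilibrium from $*$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The game.} Let $Z$ be the space of labelings of the infinite rooted ternary tree by elements of $\{-1,1\}\times\{0,1\}^{\mathbb{N}}$. Let $\lambda$ be the measure on $Z$ under which all signs and bits are independent and fair. Let $s(z)$ be the sign at the root. Let $\tau(z)$ be the number in $[0,1]$ whose binary digits are the bits at the root, minus $1/2$. Let $S_1z,S_2z,S_3z\in Z$ be the labelings of the three subtrees of the root. These five maps are continuous, and they are independent under $\lambda$. Moreover, $\tau$ is uniform on $[-1/2,1/2]$ and each $S_jz$ has law $\lambda$.

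Put $\X=\{*\}\cup(\{1,2\}\times Z)$. This is a Cantor space with one isolated point added, so it embeds in $\mathbb{R}$. Both agents have actions $\pm1$ and discount factor $\beta=1/20$. At $*$, costs are zero and the next state is $(I,z)$, where $I$ is uniform on $\{1,2\}$ and $z\sim\lambda$ independently. At $(i,z)$, only the action $u$ of agent $i$ matters. With $i'=3-i$, the costs are
\[
c^i=\tfrac{\beta}{3}\,\tau(z)\,\ind\{u=1\},\qquad c^{i'}=s(z)\,u .
\]
If $u=1$, the next state is $(i',S_jz)$ with $j$ uniform on $\{1,2,3\}$. If $u=-1$, it is $*$. The costs lie in $[-1,1]$, and adding $1$ makes them nonnegative without changing any gap.

The continuity claims follow from the continuity of $s$, $\tau$ and $S_j$. Under a policy as in (a), the hitting time of $*$ has uniformly bounded mean. Since $\lambda$ has full support, (a) follows.

For (b), write $\epsilon=\epsilon_*$ and suppose that $\Gap_t(\bpi;*)\le\epsilon$ for all $t\ge0$. Below, $t\ge1$, and expectations and norms refer to $\lambda$.

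\emph{Step 1: play is almost pure.} Let $f_{t,i}(z)$ be $s(z)$ times the mean action of agent $i$ at time $t$ and state $(i,z)$. At that state, $Q^{*i}_t(\cdot,1)-Q^{*i}_t(\cdot,-1)=\frac\beta3\xi_{t,i}(z)$, where
\[
\xi_{t,i}(z)=\tau(z)+\sum_{j=1}^3J^{*i}_{t+1}(i',S_jz)-3J^{*i}_{t+1}(*).
\]
The costs after the first stage contribute at most $\beta/(1-\beta)=1/19$ in absolute value. So $|J^{*i}_{t+1}(i',\cdot)-f_{t+1,i'}|\le1/19$ and $|J^{*i}_{t+1}(*)|\le1/19$, and therefore
\begin{equation}\label{eq:xi}
\Big|\xi_{t,i}-\sum_jf_{t+1,i'}\circ S_j\Big|\le\frac12+\frac6{19}.
\end{equation}
Put $F_{t,i}=-s\sgn\xi_{t,i}$, with $\sgn0=1$. This function takes values $\pm1$. It has mean zero, because $s$ is independent of $\xi_{t,i}$.

At $(i,z)$, agent $i$ departs from the optimal action $-\sgn\xi_{t,i}$ with probability $|f_{t,i}-F_{t,i}|/2$. Hence $(J^i_t-J^{*i}_t)(i,\cdot)\ge\frac\beta6|\xi_{t,i}||f_{t,i}-F_{t,i}|$. Applying \eqref{eq:dp} at $*$ gives
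\[
\epsilon\ge\Gap_{t-1}(\bpi;*)\ge\frac{\beta^2}{12}\,\E\big[|\xi_{t,i}||f_{t,i}-F_{t,i}|\big].
\]
Since $\tau$ is independent of $\xi_{t,i}-\tau$, we have $\lambda(|\xi_{t,i}|\le a)\le2a$ for all $a>0$. Taking $a=35\sqrt\epsilon$,
\begin{equation}\label{eq:pure}
\E|f_{t,i}-F_{t,i}|\le4a+4800\,\epsilon/a\le280\sqrt\epsilon .
\end{equation}

\emph{Step 2: a majority recursion.} Let $\Maj(v_1,v_2,v_3)=(v_1+v_2+v_3-v_1v_2v_3)/2$, which is the majority of three signs. Write $f=f_{t+1,i'}$ and $F=F_{t+1,i'}$. We have $|\sum_jF\circ S_j|\ge1$ and $\frac12+\frac6{19}+\frac16<1$. By \eqref{eq:xi}, $\sgn\xi_{t,i}$ is therefore the majority of the $F\circ S_j$ wherever $\sum_j|f-F|\circ S_j\le1/6$. By \eqref{eq:pure} and Markov's inequality, this condition fails on a set of measure at most $5040\sqrt\epsilon$. Thus
\begin{equation}\label{eq:maj}
\big\|F_{t,i}+s\Maj(F\circ S_1,F\circ S_2,F\circ S_3)\big\|_2\le2\sqrt{5040}\,\epsilon^{1/4}<\frac1{16}.
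\end{equation}

\emph{Step 3: the contradiction.} Let $\mathcal{Z}_n$ be the $\sigma$-field generated by the labels at depth less than $n$. We show by induction on $n$ that
\[
\big\|\E[F_{t,i}|\mathcal{Z}_n]\big\|_2\le1/2\qquad\text{for all $t\ge1$ and both $i$.}
\]
For $n=0$ the norm is zero. Assume the bound for $n$, and put $\varphi_j=\E[F|\mathcal{Z}_n]\circ S_j$ with $F$ as in Step 2. The $\varphi_j$ are independent, have mean zero, and have a common norm $b\le1/2$. By independence of the subtrees,
\[
\E\big[s\Maj(F\circ S_1,F\circ S_2,F\circ S_3)\,\big|\,\mathcal{Z}_{n+1}\big]=\frac s2(\varphi_1+\varphi_2+\varphi_3-\varphi_1\varphi_2\varphi_3).
\]
The four terms are orthogonal, so the squared norm is $(3b^2+b^6)/4\le(7/16)^2$. With \eqref{eq:maj}, we get $\|\E[F_{t,i}|\mathcal{Z}_{n+1}]\|_2\le7/16+1/16=1/2$, which completes the induction.

On the other hand, martingale convergence gives $\|\E[F_{t,i}|\mathcal{Z}_n]\|_2\to\|F_{t,i}\|_2=1$. This contradiction proves (b).
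\end{proof}

With its costs shifted to be nonnegative, this game satisfies \cite[Assumption 4.1]{AYY} for all quantizers whose bins have nonempty interior. Under that assumption alone, no algorithm, centralized or not, can guarantee a stationary $\epsilon$-equilibrium for every $\epsilon>0$.

\section{Conclusion}

We showed that agents who share only a clock, a quantizer and the observed state can learn a near-equilibrium in general-sum stochastic games with Borel state spaces. Random tolerances make the policy updates terminate despite the bias caused by quantization. Periodic quantizers remove the need for continuity. Stationary policies suffice under total variation continuity, and can fail under weak continuity. It remains open whether the agents can select a suitable quantizer from their own observations, and how quickly a near-equilibrium can be reached with this information.

\end{document}
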